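# ChaosColor: A Rapidly Mixing Coloring Process whose Steady State Partitions Well-Clustered Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partitioning a graph by stochastic coloring calls for a local Markov chain that mixes rapidly and whose steady state displays the clusters. On a symmetric graph with two clusters, reversible chains and chains that contract Hamming distance are shown to be unable to do both. This paper constructs a non-reversible process, *ChaosColor*, that does both. It updates all nodes in parallel, uses a large but constant number of colors, and knows neither the number of nodes $n$ nor the number of clusters $k$.

Suppose that the clusters are expanders with at least $\log^3 n$ nodes, that each touches boundedly many others of comparable size, and that each node sends at most a small constant fraction of its weight outside its cluster. Then the process mixes from every initial coloring in $O(\log(2k)\log n)$ sweeps. In the steady state, apart from an $\varepsilon$ fraction of each cluster, two nodes show the same label with probability at least $1-\varepsilon$ if they share a cluster and at most $\varepsilon$ otherwise. The number of clusters may far exceed the number of colors. For clusters of linear size, a small total cut suffices. In particular, logarithmic mixing time is compatible with long-range order on every large expander.

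*Key words and phrases.* Graph partitioning, non-reversible Markov chains, mixing time, long-range order, coupled maps.

## 1. Introduction

Graph partitioning seeks the close-knit regions of a graph, often without knowing how many there are. StochColor (Pathak et al. 2010) proposed an attractive route. Each node repeatedly draws a color based on the colors of its neighbors, the resulting chain quickly forgets its initial state, and the partition is read from the steady state. That paper proves rapid mixing and supports the quality of the partitions by experiments.

It is not clear that any process can have both properties. Most pairs of nodes in a sparse cluster are far apart, so a steady state that colors them alike has long-range order. In the familiar models, long-range order goes with slow mixing, because a cluster that has agreed on a color keeps it.

This paper shows that the two properties can be had together on well-clustered graphs (Definition 1 and Theorem 1). In the proposed process, colors encode points of the plane. Nodes average these points for a constant number of sweeps and then double their angles. Averaging keeps each cluster together. Doubling magnifies the microscopic noise in the mean of a cluster until its angle is nearly uniform, whatever the other clusters do. The cluster is therefore ordered at almost all times, but it has no lasting memory. The guarantee is for parallel updates and clustered graphs, and the number of colors is far too large for practical use.

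Section 2 reviews earlier work. Section 3 describes ChaosColor and proves the main theorem. Section 4 shows that reversible and contracting processes cannot match it, and Section 5 lists open questions.

## 2. Related Work

The chain behind StochColor is the noisy voter model, whose mixing is studied further in (Ramadas 2014) and (Cox et al. 2016). For Glauber dynamics, optimal mixing forces correlations to decay with distance, both on lattices (Dyer et al. 2004) and on graphs of bounded degree (Berger et al. 2005). Theorem 1 shows that the analogous statement fails for non-reversible parallel dynamics on expanders, even when all transition probabilities are positive.

Label propagation (Raghavan et al. 2007) has been analyzed on dense planted partitions (Kothapalli et al. 2013). From a random start, the 2-Choices dynamics separates two regular clusters with constant probability (Cruciani et al. 2019). That result needs a cut fraction $O(n^{-1/2})$ and inner second eigenvalues $O(n^{-1/4})$, and the separation is only metastable. Averaging dynamics [(Becchetti et al. 2017), (Becchetti et al. 2019)] tolerates denser cuts than are allowed here and, in regular cases, classifies every node. It uses numbers of unbounded precision and finds the clusters on the way to consensus. None of these processes is a rapidly mixing chain with an informative steady state.

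Several ideas used below are borrowed.

- Synchronization of chaotic maps is governed by the spectrum of the coupling graph (Pecora and Carroll 1998) and has been used as a clustering heuristic (Angelini et al. 2000). Collective chaos in finite-state networks has been observed numerically (Bagnoli and Rechtman 2013).
- Viewing coupled hyperbolic maps as a weakly interacting spin system in space-time follows [(Bunimovich and Sinai 1988), (Bricmont and Kupiainen 1996), (Jiang and Pesin 1998)]. Lemma 3 is a volume estimate in the spirit of (Bowen and Ruelle 1975).
- These methods concern smooth maps. They are brought to bear on a finite chain through an exact smooth representation, which combines dithering (Gray and Stockham 1993) with a splitting of a Gaussian covariance, as in (Bauerschmidt and Bodineau 2019).

## 3. Proposed Approach

### 3.1. Graph partitioning using a steady state

Let $G(V,E)$ be undirected, with $n$ nodes, edge-weights $w_{uv}>0$ and weighted degrees $w_v$. On edges set $P_{uv}=w_{uv}/(2\max(w_u,w_v))$, and choose the diagonal so that rows sum to one. Then $P$ is symmetric, stochastic and positive semidefinite. On a regular graph it is the lazy random walk.

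Given clusters $V_1,\dots,V_k$ that partition $V$, let $P^\circ$ be obtained from $P$ by moving all weight between different clusters to the diagonal. Its block on $V_i$ is $P_i^\circ$.

**Definition 1.** The partition is a *$(\gamma,\Delta,\delta)$-clustering* if every cluster has at least $\log^3 n$ nodes, every $P_i^\circ$ has second eigenvalue at most $1-\gamma$, and one of the following holds.

- **(A)** $\sum_{u\notin V_i}P_{vu}\le\delta$ for all $i$ and $v\in V_i$. Each cluster is adjacent to at most $\Delta$ others, and the sizes of adjacent clusters differ by a factor of at most $\Delta$.
- **(B)** $|V_i|\ge n/\Delta$ for all $i$, and $\sum_i\sum_{v\in V_i,\,u\notin V_i}P_{vu}\le\delta n$.

Case (A) allows as many as $n/\log^3 n$ clusters. Case (B) has no condition on individual nodes and includes unweighted cubic graphs.

The *label* $\ell_v$ of a node is a fixed function of its color.

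**Definition 2.** A distribution $\pi$ on colorings *$\varepsilon$-separates* the clusters if there are *cores* $V_i^*\subseteq V_i$ with $|V_i^*|\ge(1-\varepsilon)|V_i|$ such that, for all $u\in V_i^*$ and $v\in V_j^*$,
$$\pi(\ell_u=\ell_v)\ge1-\varepsilon\ \text{ if } i=j,\qquad \pi(\ell_u=\ell_v)\le\varepsilon\ \text{ if } i\ne j.$$

StochColor instead defines its target through the most likely state. In its chain, a random node takes a uniform color with probability $\beta\in(0,1)$ and otherwise copies a random neighbor. The following observation explains why a different target is needed.

**Proposition 1.** On a connected graph, the most likely states of the StochColor chain are exactly the constant colorings.

**Proof.** Use the standard duality for the voter model. Trace each color backward through the copying steps to the uniform draw that produced it, and group together nodes that lead to the same draw. The groups receive independent uniform colors. With $Q$ colors, a coloring therefore has stationary probability
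$$\mathbb E\big[Q^{-\#\text{groups}}\,\mathbf 1\{\text{the coloring is constant on each group}\}\big].$$
Constant colorings maximize this. They do so strictly, because a single group occurs with positive probability. **Q.E.D.**

### 3.2. A chaotic graph coloring process

Identify $\mathbb R^2$ with the complex plane. Let $B_\pm$ be the closed discs of radius $0.9/40$ about $\pm1/4$. Fix a smooth map $f$ from the plane to the closed unit disc such that
$$f(z)=\frac{z^2}{|z|^2}\ \text{ for }|z|\ge0.8,\qquad f(z)=40\big(z\mp\tfrac14\big)\ \text{ on }B_\pm,\qquad |f|\ge0.9\ \text{ off }B_+\cup B_-. \tag{3.1}$$
The prescribed directions wind once around each small disc and twice around the outer circle. They therefore extend to the region in between, so such an $f$ exists. Its first two derivatives are bounded. For $|z|,|z'|\ge0.8$ it satisfies $|f(z)-f(z')|\le2.5|z-z'|$.

Let $R\ge4$ be an integer and $N=R^8$. For real $y$, let $\mathrm{Round}(y)$ be $R^2/N$ times the sum of $N$ independent signs, each with mean $R^{-1}\sin(y/R)$. This takes $N+1$ values. Points of the plane are rounded independently in each coordinate.

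Divide the plane into $M$ equal sectors about the origin. A color consists of $s$ rounded points $x^1,\dots,x^s$ and a label $\ell\in\{1,\dots,M\}$.

**Algorithm 1** ChaosColor($G,s,R,M$), one sweep

```
Input: Current colors (x_v^1, ..., x_v^s, l_v), v in V
Output: New colors
BEGIN
for each v in V, in parallel and using the old colors, do
  for r = 1, ..., s do
    z_v^r <- sum_u P_vu x_u^r + (fresh standard planar Gaussian)/R
  end for
  x_v^(r+1) <- Round(z_v^r) for r = 1, ..., s-1
  x_v^1     <- Round(f(z_v^s))
  l_v       <- sector containing z_v^s
end for
```

All nodes use the same rule at all times. The probability of each new color is a positive function of the weighted histogram of the colors at the node and its neighbors. Hence there is a unique steady state $\pi$. Let $t(\alpha)$ be the number of sweeps needed to come within total variation distance $\alpha$ of $\pi$ from the worst initial coloring.

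**Theorem 1.** For all $\gamma,\varepsilon\in(0,1)$ and $\Delta\ge1$ there are $s,R,M,K,n_0$ and $\delta>0$ with the following property. On every graph with $n\ge n_0$ nodes and a $(\gamma,\Delta,\delta)$-clustering into $k$ clusters:

(a) $t(\alpha)\le K\log(2k)\log(n/\alpha)$ for all $\alpha\in(0,1)$;

(b) $\pi$ $\varepsilon$-separates the clusters, and no label has probability more than $\varepsilon$ at a core node.

For $k=1$ the only assumption is a spectral gap. The chain then mixes in $O(\log n)$ sweeps, yet core nodes at any distance almost always agree on an unpredictable label.

The proof occupies Sections 3.3–3.6. Throughout, $C$ denotes absolute constants, $\eta>0$ is a sufficiently small constant, and $n$ is large in terms of all the parameters.

### 3.3. Replacing colors by smooth maps

A *field* is an element of $(\mathbb R^2)^V$. Both $f$ and Round act on fields node by node. A *relay* is the random operation
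$$y\mapsto P\,\mathrm{Round}(y)+g/R,$$
where $g$ is a standard Gaussian field.

Observe the field $z^s$ of Algorithm 1 once every $s$ sweeps. The result is a Markov chain, the *field chain*, in which a step applies $f$ and then $s$ relays. Given the initial coloring, the $s$ residue classes of time yield independent field chains.

**Lemma 1.** There is a random smooth function $U:\mathbb R\to\mathbb R$ such that, for each $y$, $U(y)$ has the law of $\mathrm{Round}(y)+g/R$, with $g$ an independent standard Gaussian. It always satisfies $|U'|\le1+2/R$ and $|U''|\le4/R$, and $\mathbb E(U'(0)-1)^4\le R^{-8}$.

**Proof.** Let $\phi$ be the density of $Rg$, and put $\psi(x)=\frac12\int_{-1}^1\phi(x-a)\,da$. For $|t|\le1/R$, the sum of $Rg$ and a sign of mean $t$ has density $p_t=p_0-t\psi'$. Let $q(t,\omega)$ be its quantile at level $\omega\in(0,1)$. Implicit differentiation gives, at $x=q(t,\omega)$,
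$$\partial_tq=\frac{\psi}{p_t},\qquad \partial_t^2q=\frac{2\psi\psi'}{p_t^2}-\frac{\psi^2p_t'}{p_t^3}.$$

With $u=x/R^2$,
$$\psi\le\phi\,\frac{\sinh u}{u},\qquad p_0=\phi\, e^{-1/(2R^2)}\cosh u,\qquad |\psi'|\le p_0,\qquad \frac{|p_t'|}{p_t}\le|u|+R^{-2}.$$
Also $p_t\ge(1-1/R)p_0$. It follows that $0<\partial_tq\le(1+2/R)\min(1,1/|u|)$ and $|\partial_t^2q|\le9$.

Take independent uniform $\omega_1,\dots,\omega_N$ and define
$$U(y)=\frac{R^2}{N}\sum_{j=1}^Nq\big(R^{-1}\sin(y/R),\omega_j\big).$$
Its Gaussian part has standard deviation $R^3/\sqrt N=1/R$, as required. The chain rule gives the derivative bounds. Finally, $U'(0)$ is the average of $N$ independent variables in $[0,2]$ with mean $\int\psi=1$. This gives the moment bound. **Q.E.D.**

Apply independent copies of $U$ to all coordinates of a field. Since $I=P^2+(I-P^2)$, a relay has exactly the same transition kernel as
$$y\mapsto P\,U(y)+h,\qquad h\sim\mathcal N\big(0,R^{-2}(I-P^2)\big),$$
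with $h$ independent of $U$. Let $T$ be the composition of $s$ independent maps of this kind. The field chain can thus be realized as $z_{t+1}=F_t(z_t)$, where the $F_t$ are independent copies of the smooth map $F=T\circ f$.

*Norms.* Let $\bar z_i$ be the mean of $z$ on $V_i$, and let $\Pi z$ be the field equal to $\bar z_i$ on each $V_i$. Put
$$\|z\|_{i,\nu}=\Big(|V_i|^{-1}\sum_{v\in V_i}|z_v|^\nu\Big)^{1/\nu},\qquad \|z\|=\max_i\|z\|_{i,4}.$$
Let $d(i,j)$ be distance in the adjacency graph of the clusters. In case (B), all clusters count as adjacent. Set $L=(2\Delta)^{128}$, so that $\sum_jL^{-d(i,j)/128}\le2$. For a linear operator $A$ with blocks $A_{ij}$, and for a field $z$, define
$$[\![A]\!]=\max_{\nu\in\{2,4\}}\max_i\sum_jL^{d(i,j)}\|A_{ij}\|_{\nu\to\nu},\qquad \langle z\rangle_i=\sum_jL^{-d(i,j)}\|z\|_{j,4}.$$
Blocks at infinite distance will always vanish and are omitted. The norm $[\![\cdot]\!]$ is submultiplicative.

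**Lemma 2.** There are $s$, $R\ge10/\eta$ and $\delta$, depending only on $\eta,\gamma,\Delta$, such that the following holds with probability at least $1-n^{-10}$. For all $i$ and all fields $y,y'$ with values in the unit disc,
$$\|T(y)-\Pi y\|\le\eta,\qquad [\![DT(y)-\Pi]\!]\le\eta,\qquad \sum_j\|DT(y)_{ij}-DT(y')_{ij}\|_{4\to2}\le\langle y-y'\rangle_i.$$

**Proof.** In this proof, $O(\cdot)$ may depend on $s$ and $\Delta$, and $o(1)$ refers to $R\to\infty$ and $\delta\to0$ with $s$ fixed. Since $T$ acts separately on the two coordinates of the plane, it is enough, up to constant factors, to treat real fields.

*Noise.* With the stated probability, all the fields $U(0)$, $U'(0)-1$ and $h$ in the $s$ relays have norm $O(1/R)$. To see this, consider a centered Gaussian field with covariance at most $R^{-2}I$. Its norm $\|\cdot\|_{i,4}$ has mean at most $2/R$. By Gaussian concentration, it exceeds $3/R$ with probability at most $\exp(-|V_i|^{1/2}/2)$.

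The variables $\mathrm{Round}(0)$ and $U'(0)-1$ are bounded and have fourth moments at most $3R^{-8}$, so Hoeffding's inequality applies to their fourth powers. A union bound using $|V_i|\ge\log^3n$ proves the claim. The rest of the argument is deterministic.

*Values.* For $|a|\le1$,
$$|U(a)-a|\le|U(0)|+|U'(0)-1|+2/R.$$
Moreover $U$ is 2-Lipschitz and $[\![P]\!]=O(1)$. By induction, the field $y^r$ after $r$ relays satisfies $\|y^r-P^ry\|=O(1/R)$.

*First derivative.* We have $DT=PD_s\cdots PD_1$, where $D_r$ is diagonal with entries $U'(y^{r-1}_v)$. These entries have modulus at most $1+2/R$. Since $|U'(a)-1|\le|U'(0)-1|+4|a|/R$, the diagonal of $D_r-I$ has norm $O(1/R)$ as a field. Writing $\Pi^\perp=I-\Pi$, it follows that in the $2\to2$ norm
$$D_r=\Pi+\Pi^\perp D_r\Pi^\perp+O(1/R).$$

In case (A), each block of $P-P^\circ$ has absolute row and column sums at most $\delta$. Hence $[\![P-P^\circ]\!]=O(\delta)$, and $P$ may be replaced by $P^\circ$ in $DT$ at cost $O(\delta)$. Work on one cluster, with $S=P_i^\circ$.

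In case (B), work on all of $V$, with $S=P$. Here $0\preceq P\preceq P^\circ$. For $u=\Pi u$, the normalized norms on $V$ satisfy
$$\|(I-P)u\|_2^2\le\langle u,(I-P)u\rangle\le2\delta\|u\|_\infty^2\le2\Delta\delta\|u\|_2^2.$$

In both cases, $S=\Pi+\Pi^\perp S\Pi^\perp+O(\sqrt\delta)$ and $\|\Pi^\perp S\Pi^\perp\|_{2\to2}\le1-\gamma$. Therefore
$$\|SD_s\cdots SD_1-\Pi\|_{2\to2}\le(1-\gamma)^s+o(1).$$
The $\infty\to\infty$ norm of the same matrix is at most $2+o(1)$. Riesz–Thorin interpolation bounds its $4\to4$ norm, and so
$$[\![DT-\Pi]\!]\le C_\Delta(1-\gamma)^{s/2}+o(1),$$
where $C_\Delta$ depends only on $\Delta$. Taking $D_r=I$ gives the same bound for $P^s-\Pi$. Choosing first $s$, and then $R$ and $\delta$, proves the first two inequalities.

*Variation of the derivative.* Block row $i$ of $DT(y)$ involves only clusters within distance $s$ of $i$. Telescope the product, using $|U''|\le4/R$ and Hölder's inequality $\|ab\|_2\le\|a\|_4\|b\|_4$. The left side of the third inequality is then at most
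$$O(1/R)\max_{j:\,d(i,j)\le s}\|y-y'\|_{j,4},$$
which suffices for large $R$. **Q.E.D.**

Call $F=T\circ f$ *good* if $T$ satisfies the three inequalities of Lemma 2. Put $F^\circ=f\circ\Pi$, and let
$$\mathcal S=\{z:\|z-\Pi z\|\le20\eta\}.$$
This set is convex, and a good $F$ maps every field into it. For good $F$ and $z,z'\in\mathcal S$,
$$\|F(z)-F^\circ(z)\|\le2\eta,\qquad[\![DF(z)-DF^\circ(z)]\!]\le C\eta, \tag{3.2}$$
$$\sum_j\|DF(z)_{ij}-DF(z')_{ij}\|_{4\to2}\le C\langle z-z'\rangle_i. \tag{3.3}$$

For the first bound, expand $f$ about $\bar z_i$. The linear term averages to zero, so $\|\Pi f(z)-f(\Pi z)\|\le C\eta^2$. For the second, Cauchy–Schwarz gives $[\![\Pi(Df(z)-Df(\Pi z))]\!]\le C\eta$, and $\Pi$ commutes with $Df(\Pi z)$. The third follows from the chain rule and Hölder's inequality.

### 3.4. Reaching an ordered field

For $\theta\in\mathbb R^k$, let $e(\theta)$ be the field equal to $(\cos\theta_i,\sin\theta_i)$ on $V_i$.

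**Lemma 3.** There is $t_0\le C\log(2k)\log n$ such that, from any initial field, $\min_\theta\|z_{t_0}-e(\theta)\|\le2\eta$ with probability at least $1-n^{-9}$.

**Proof.** Let $J_t=\{i:|\bar z_{t,i}|<0.8\}$. Suppose that $z_t\in\mathcal S$ and $F_t$ is good. By (3.1) and (3.2), $i\in J_{t+1}$ implies $\bar z_{t,i}\in B_+\cup B_-$. In particular $J_{t+1}\subseteq J_t$. If $J_t$ is empty, then $z_{t+1}$ is within $2\eta$ of some $e(\theta)$.

Put $m=\lceil10\log n\rceil$. It is enough to show that, from any field in $\mathcal S$, $|J_t|$ is halved in $m+1$ steps with probability at least $1-Cmn^{-10}$. Index the starting field by $-1$, and suppose that $J=J_{-1}$ is nonempty.

By the original description of a relay, $z_0=c+g/R$, where the Gaussian field $g$ is independent of $c$. Realize the following steps by maps $F_0,\dots,F_{m-1}$. Except with probability $Cmn^{-10}$, these maps are good, $z_0\in\mathcal S$, $J_0\subseteq J$ and $\|\Pi z_0\|\le2$. Only such outcomes are counted below.

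Condition on $c$, on the maps, and on all of $g$ except its means on the clusters in $J$. The remaining variables $\xi=(\bar z_{0,j})_{j\in J}$ are independent planar Gaussians with densities at most $nR^2$.

For $j\in J$, let $\tau_j$ be the last $t\in[0,m]$ with $j\in J_t$, or $0$ if there is none. The *code* of $\xi$ records, for each $j\in J$:

- the time $\tau_j$;
- which of $B_\pm$ contains $\bar z_{t,j}$, for every $t<\tau_j$;
- the cell containing $\bar z_{\tau_j,j}$ in a square grid of mesh $10^{\tau_j-m}$.

Consider two orbits $z,z'$ with the same code, and put
$$X=\max_{0\le t\le m}10^{m-t}\|z_t-z_t'\|,\qquad X_{t,j}=10^{m-t}|\bar z_{t,j}-\bar z'_{t,j}|.$$
By (3.2),
$$z_{t+1}-z'_{t+1}=F^\circ(z_t)-F^\circ(z_t')+r_t,\qquad \|r_t\|\le C\eta X10^{t-m}.$$
The component $\Pi^\perp(z_t-z_t')$ vanishes at $t=0$ and afterwards equals $\Pi^\perp r_{t-1}$. The means are bounded as follows.

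- If $t=\tau_j$, the common cell gives $X_{t,j}\le2$.
- If $t=\tau_j+1$, the Lipschitz bound on $f$ gives $X_{t,j}\le C+C\eta X$.
- If $t<\tau_j$, then $f$ multiplies the difference by 40. Comparison with time $t+1$ gives $X_{t,j}\le X/4+C\eta X$.
- If $t>\tau_j+1$, or if $j\notin J$ and $t\ge1$, both previous means have modulus at least $0.8$. The Lipschitz constant $2.5$ gives $X_{t,j}\le X/4+C\eta X$.
- If $j\notin J$, then $X_{0,j}=0$.

Thus $X\le C+X/4+C\eta X$, and so $X\le C$. A code therefore determines every $\xi_j$ to within $C10^{-m}$. Its probability is at most $(CnR^2100^{-m})^{|J|}$.

At most $\prod_jC2^{\tau_j}100^{m-\tau_j}$ codes have given times $(\tau_j)$. Those times consequently occur with probability at most $\prod_jn^250^{-\tau_j}$. If $|J_m|>|J|/2$, then $\sum_j\tau_j\ge m|J|/2$. The probability of this event is at most
$$\big((m+1)\,n^2\,7^{-m}\big)^{|J|}\le n^{-10}.$$
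Applying the halving estimate $\lfloor\log_2k\rfloor+1$ times proves the lemma. **Q.E.D.**

### 3.5. Forgetting the initial coloring

Put $\zeta=\sqrt\eta$ and
$$\mathcal X=\{(\theta,w):\theta\in\mathbb R^k,\ w\text{ a field},\ \|w\|\le10\zeta\}.$$
A point $x=(\theta,w)$ *represents* the field $z(x)=e(\theta)+\zeta w\in\mathcal S$. A field can have many representations. Block $i$ of $x$ has norm $|\theta_i|+\|w\|_{i,\nu}$, and the notation of Section 3.3 extends accordingly.

**Lemma 4.** For each good $F$ there is a smooth map $H:\mathcal X\to\mathcal X$ with $z(H(x))=F(z(x))$, of the form
$$H(\theta,w)=(2\theta+a(x),\,b(x)).$$
The map $E=(a,b)$ is $2\pi$-periodic in every angle and satisfies
$$[\![DE]\!]\le C\zeta,\qquad \sum_j\|DE(x)_{ij}-DE(x')_{ij}\|_{4\to2}\le C\zeta^{-1}\langle x-x'\rangle_i. \tag{3.4}$$

**Proof.** Let $\Theta(z)=(\arg\bar z_i)_i$ and $z=z(x)$. Then $F^\circ(z)=e(2\Theta(z))$, and $\Theta(z)$ is within $C\eta$ of $\theta$ modulo $2\pi$. Let $\theta^+$ be the determination of $\Theta(F(z))$ nearest to $2\theta$, and set
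$$H(x)=\big(\theta^+,\ \zeta^{-1}(F(z)-e(\theta^+))\big).$$
By (3.2), $\|F(z)-e(\theta^+)\|\le6\eta$, so $H(x)\in\mathcal X$. Periodicity is immediate.

If $F$ is replaced by $F^\circ$, the second component becomes zero. The $i$th angle becomes $2\arg\big((\cos\theta_i,\sin\theta_i)+\zeta\bar w_i\big)$. Its derivative in $\theta_i$ is within $C\eta$ of 2, and its derivative in $w$ has norm at most $C\zeta$.

The map $z\mapsto(\Theta(z),z-e(\Theta(z)))$ acts cluster by cluster. Its derivative is bounded and is Lipschitz in $\bar z_i$ on $1/2\le|\bar z_i|\le2$. By (3.2), restoring $F$ changes $DH$ by at most $C\eta/\zeta=C\zeta$. This proves the first bound. The chain rule and (3.3) give the second, with the factor $\zeta^{-1}$ coming from the definition of $H$. **Q.E.D.**

**Lemma 5.** There is $t_1\le C\log(2k)\log n$ such that the following hold.

(a) For any two initial fields, the laws of $z_{t_1+1}$ are within $n^{-5}$ in total variation.

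(b) For any initial law, $z_{t_1}$ can be coupled with angles $\theta$ such that $\|z_{t_1}-e(\theta)\|\le10\eta$ with probability at least $1-n^{-5}$. Modulo $2\pi$, each $\theta_i$, given all the others, has density at most twice the uniform density.

**Proof.** Choose $m\le C\log n$, divisible by 4, with
$$k(m+1)2^{-m/512}\le n^{-10}. \tag{3.5}$$
Put $t_1=t_0+m$, and renumber time $t_0$ as time 0.

*Step 1: initial angles with a smooth law.* Write $z_0=c+g/R$ as before, and let $\theta^c$ minimize $\|c-e(\theta)\|$. Given $c$, draw $\theta_0$ independently of $g$, with density on the torus proportional to $\exp(n\sum_i\cos(\theta_i-\theta_i^c))$. Put $w_0=(z_0-e(\theta_0))/\zeta$.

By Lemma 3 and Gaussian concentration, the following hold except with probability $n^{-8}$: $\|c-e(\theta^c)\|\le3\eta$, $\|w_0\|\le10\zeta$, and the next $m$ maps are good. Condition on $c$, $w_0$ and these maps, assuming these properties. The conditional density of $\theta_0$ is
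$$\rho(\theta)\propto\exp\Big(n\sum_i\cos(\theta_i-\theta_i^c)-\frac{R^2}{2}\sum_v|e(\theta)_v+\zeta w_{0,v}-c_v|^2\Big).$$
Every partial derivative of $\log\rho$ is at most $n^2$ in modulus. The orbit $x_{t+1}=H_t(x_t)$, with $x_t=(\theta_t,w_t)$, is now a function of $\theta_0$.

*Step 2: describing the orbit by digits.* A sequence with the given $w_0$ is an orbit ending at $\theta_m=\varphi$ exactly when
$$\theta_t=2^{t-m}\varphi-\sum_{t'=t}^{m-1}2^{t-t'-1}a_{t'}(x_{t'}),\qquad w_{t+1}=b_t(x_t).$$
Write this system as $x=(\xi,0)+\mathcal N(x)$, where $\xi_t=2^{t-m}\varphi$ and $w_0$ is a constant component of $\mathcal N$.

Index the blocks of $x$ by *sites* $p=(i,t)$ with $0\le t\le m$. Use the distance
$$|(i,t)-(j,t')|=|t-t'|+d(i,j)\log_2L.$$
Then $\sum_q2^{-|p-q|/128}\le C$, whatever $k$ and $m$ are. By (3.4), $A=D\mathcal N(x)$ satisfies
$$\|A_{pq}\|_{\nu\to\nu}\le C\zeta\,2^{-|p-q|},\qquad \nu=2,4. \tag{3.6}$$
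For small $\zeta$, any matrix satisfying (3.6) has row sums at most $1/2$ after weighting by $2^{|p-q|/2}$. The Neumann series then gives
$$\|((I-A)^{-1})_{pq}\|_{\nu\to\nu}\le2\cdot2^{-|p-q|/2}. \tag{3.7}$$

In particular, $x\mapsto(\xi,0)+\mathcal N(x)$ is a contraction of $\mathcal X^{m+1}$. Each $\varphi$ thus determines a unique orbit, with Lipschitz dependence. Hence $\theta_0\mapsto\theta_m$ is a diffeomorphism of $\mathbb R^k$. By periodicity, it induces a diffeomorphism from the torus of side $2\pi$ onto the torus of side $2\pi2^m$.

Write $\varphi_i/2\pi\in[0,2^m)$ in binary. Let $\sigma_{i,0},\dots,\sigma_{i,m-1}$ be its integer digits, most significant first, and let $\sigma_{i,m}\in[0,1)$ be its fractional part. All of these are called *digits*. The uniform law of $\varphi$ corresponds to independent uniform digits.

Reduce $\xi$ modulo $2\pi$, which changes neither $A$ nor the represented fields. Changing one digit $\sigma_q$ then changes $\xi_p$ by at most $2\pi2^{-|p-q|}$. Let $x'$ be the resulting solution. By (3.6),
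$$\|x_p-x_p'\|_4\le C2^{-|p-q|}+C\zeta\sum_r2^{-|p-r|}\|x_r-x_r'\|_4.$$
Multiplying by $2^{|p-q|/2}$ and maximizing over $p$ gives
$$\|x_p-x_p'\|_4\le C2^{-|p-q|/2}. \tag{3.8}$$
The same argument applies, with $q=(j,0)$, when $w_0$ is changed on $V_j$. Below, a change at such a site may include a change of $w_0$.

*Step 3: the density of the digits.* We claim that
$$|\det(\partial\theta_m/\partial\theta_0)|=2^{km}|\det(I-A)|.$$
For a sequence of tangent vectors $\dot x$, put
$$\mathcal L\dot x=\big((\dot x_{t+1}-DH_t\dot x_t)_{t<m},\ \dot w_0\big),\qquad\Phi_0\dot x=(\mathcal L\dot x,\dot\theta_0),\qquad\Phi_m\dot x=(\mathcal L\dot x,\dot\theta_m).$$
Up to reordering, $\Phi_0$ is unit triangular. The map $\Phi_m\Phi_0^{-1}$ is block triangular, with diagonal blocks $I$ and $\partial\theta_m/\partial\theta_0$. Hence $|\det\Phi_m|=|\det(\partial\theta_m/\partial\theta_0)|$.

Let $\Phi_m^\circ$ be the same map when all $E_t$ vanish, so that $|\det\Phi_m^\circ|=2^{km}$. The definition of $\mathcal N$ gives $\Phi_m=\Phi_m^\circ(I-A)$, which proves the claim.

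Let $A_\lambda$ be $A$ with its angle rows multiplied by $\lambda\in[0,1]$. The matrix $A_0$ only moves time forward, so $\det(I-A_0)=1$. Differentiating in $\lambda$ gives
$$-\log\det(I-A)=\sum_ph_p=:\mathcal H,\qquad h_p=\int_0^1\mathbf e_p^{\mathsf T}A(I-A_\lambda)^{-1}\mathbf e_p\,d\lambda,$$
where $\mathbf e_p$ is the unit vector of the angle coordinate at $p$. Thus the digits have density proportional to $\rho(\theta_0)e^{\mathcal H}$.

*Step 4: the digits interact weakly.* By (3.6) and (3.7), $|h_p|\le C\zeta$. Let primes denote the result of a change at site $q$. By (3.4) and (3.8),
$$\sum_{r'}\|A_{rr'}-A'_{rr'}\|_{4\to2}\le C\zeta^{-1}2^{-|r-q|/2}.$$
With $Y=(I-A_\lambda)^{-1}$,
$$AY-A'Y'=(A-A')Y+A'Y'(A_\lambda-A'_\lambda)Y.$$
Apply this identity to $\mathbf e_p$. Use (3.7) with $\nu=4$ for $Y\mathbf e_p$, and use (3.6) and (3.7) with $\nu=2$ for $A'Y'$. This yields
$$|h_p-h_p'|\le C\zeta^{-1}\sum_r2^{-|p-r|/2-|r-q|/2}\le C\zeta^{-1}2^{-|p-q|/4}.$$

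Write $\nabla_q$ for the difference caused by any change at $q$. Take a geometric mean of the bound $C\zeta$ and the last bound, with weights $3/4$ and $1/4$. Summing over $p$ gives
$$|\nabla_q\mathcal H|\le C\zeta^{1/2}. \tag{3.9}$$
For $q\ne r$, the mixed difference $\nabla_q\nabla_rh_p$ obeys three bounds: $C\zeta$, the bound for $q$, and the bound for $r$. Weights $3/4,1/8,1/8$ give
$$|\nabla_q\nabla_r\mathcal H|\le C\zeta^{1/2}\sum_p2^{-(|p-q|+|p-r|)/32}\le C\zeta^{1/2}2^{-|q-r|/64}=:c_{qr}.$$
Set $c_{qq}=0$. For small $\zeta$,
$$\sum_rc_{qr}2^{|q-r|/128}\le\tfrac12. \tag{3.10}$$

*Step 5: conclusion.* Freeze all digits at times $t<m/2$. By (3.5) and (3.8), varying the other digits changes each coordinate of $\theta_0$ by at most $Cn^{-10}$. It therefore changes $\log\rho(\theta_0)$ by at most $Cn^{-7}$.

Together with (3.9), this shows that $\sigma_{i,m}$, given all other digits, has density at most 2. Since $\theta_{m,i}\equiv2\pi\sigma_{i,m}$ and $z_m=e(\theta_m)+\zeta w_m$, part (b) follows. On the exceptional event of Step 1, take the angles independent and uniform. The bound on conditional densities is preserved under mixtures.

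For (a), run both chains with the same maps $F_0,\dots,F_{m-1}$. Up to an error $Cn^{-7}$, the conditional laws of their unfrozen digits are measures $\mu,\mu'$ proportional to $e^{\mathcal H}$. They differ only through the frozen digits and $w_0$.

We use Dobrushin's comparison theorem (Georgii 1988, Theorem 8.20) in the following form, for two measures on a finite product space. Suppose that changing site $r$ changes the conditional law of site $q$ under $\mu$ by at most $c_{qr}$ in total variation, and that the matrix $\mathbf c=(c_{qr})$ has row sums less than one. Suppose also that the conditional laws of site $q$ under $\mu$ and $\mu'$ always differ by at most $\kappa_q$. Then their marginals on a set $\Lambda$ of sites differ by at most
$$\sum_{q\in\Lambda}((I-\mathbf c)^{-1}\kappa)_q.$$

Two probability densities whose log-ratio has oscillation at most $c_{qr}$ are within $c_{qr}$ in total variation. So the theorem applies to the unfrozen sites, with the coefficients of Step 4 and $\kappa_q=\sum_{r\text{ frozen}}c_{qr}$.

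Expand $(I-\mathbf c)^{-1}\kappa$ as a sum over paths that end at a frozen site. By (3.10), its value at a site with time $t$ is at most $2^{-(t-m/2)/128}$. By (3.5), the digits of the two chains at times $t\ge3m/4$ can be coupled to agree except with probability $Cn^{-7}$.

When they agree, (3.5) and (3.8) give $\|z_m-z_m'\|\le Cn^{-10}$. The $2nN$ signs used to round $f(z_m)$ and $f(z_m')$ can then be coupled identically, except with probability $CNn^{-9}$. Using the same subsequent randomness gives $z_{m+1}=z_{m+1}'$. **Q.E.D.**

### 3.6. Computing partitions from the coloring process

**Proof of Theorem 1.** (a) After sweep $t\ge s$, the coloring is obtained by a fixed random operation from the fields $z^s$ of the last $s$ sweeps. These fields belong to $s$ independent field chains. By Lemma 5(a), after $t_2=s(t_1+3)$ sweeps, the laws from any two initial colorings are within $sn^{-5}\le1/n$. The worst such distance is submultiplicative, so
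$$t(\alpha)\le t_2\left\lceil\frac{\log(1/\alpha)}{\log n}\right\rceil\le K\log(2k)\log(n/\alpha).$$

(b) Take $M=\lceil9/\varepsilon^2\rceil$, and take $\eta$ small enough that $(20M^2\eta)^4\le1/M$. Under $\pi$, the labels are the sectors of a stationary field $z$. Let $\theta$ be given by Lemma 5(b), and let $\ell(i)$ be the sector of $\theta_i$. Each value of $\ell(i)$ has probability at most $2/M$. So does the event $\ell(i)=\ell(j)$, for $i\ne j$.

The probability that $\theta_i$ is within $M^{-2}$ of a sector boundary is at most $1/M$. Otherwise, every $v\in V_i$ with $\ell_v\ne\ell(i)$ satisfies $|z_v-e(\theta)_v|\ge1/(2M^2)$. When $\|z-e(\theta)\|\le10\eta$, at most a $1/M$ fraction of $V_i$ can do so. Hence
$$\frac1{|V_i|}\sum_{v\in V_i}\Pr(\ell_v\ne\ell(i))\le\frac2M+n^{-5}\le\frac3M.$$

Let $V_i^*$ consist of the nodes for which this probability is at most $\varepsilon/3$. Markov's inequality gives $|V_i^*|\ge(1-\varepsilon)|V_i|$. All assertions in (b) now follow from union bounds. **Q.E.D.**

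Rapid mixing provides nearly independent samples. This allows a constant number of labels to distinguish any number of clusters.

**Corollary 1.** In Theorem 1, let $\varepsilon\le1/4$. From any initial coloring, record the labels $\lceil24\log n\rceil$ times, waiting $t(n^{-2})$ sweeps before each record. With probability $1-O(1/n)$, the following holds for all pairs of core nodes: they share a cluster exactly when their labels agree in more than half of the records.

**Proof.** The records are within total variation distance $O(n^{-2}\log n)$ of independent samples from $\pi$. For independent samples, Hoeffding's inequality bounds the error probability for each pair by $n^{-3}$. **Q.E.D.**

### 3.7. Parameter Settings

The parameters are chosen in the order $M,\eta,s,R,\delta,n_0$. The first two depend only on $\varepsilon$. The number of registers $s$ is of order $\gamma^{-1}\log(2\Delta/\eta)$, and it sets how close-knit a region must be to act as one cluster. There are $M(R^8+1)^{2s}$ colors. None of these quantities depends on $n$, on the node degrees or, for given $\Delta$, on $k$.

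## 4. Comparison with Other Coloring Processes

Consider any irreducible, aperiodic chain on colorings, of one of two types. Either all nodes update independently given the current coloring, in which case put $r=1$, or at most one node changes per step, in which case put $r=n$. A sweep is $r$ steps.

**Theorem 2.** Let $V$ consist of two halves $V_1,V_2$. Suppose that the steady state $\frac1{12}$-separates them and is invariant under a permutation of $V$ that exchanges them.

(a) If the chain is reversible, then $t(1/4)\ge(n/8-1)\log2$ sweeps.

(b) If one step from any two colorings can be coupled so as to multiply their expected Hamming distance by at most $1-\beta/r$, where $\beta>0$, then $\beta\le8/n$.

**Proof.** Let $W$ be the difference between the empirical label distributions of $V_1$ and $V_2$. By symmetry, $\mathbb EW=0$.

Let $a_{ij}$ be the probability that independent uniform nodes of $V_i$ and $V_j$ have equal labels. With $\varepsilon=1/12$, separation gives $a_{ii}\ge1-3\varepsilon$ and $a_{12}\le3\varepsilon$. Therefore
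$$\mathbb E|W|^2=a_{11}+a_{22}-2a_{12}\ge1.$$

Recoloring one node changes $W$ by at most $\sqrt8/n$. A vector-valued function with Hamming Lipschitz constant $b$ has one-step conditional variance at most $nb^2/r$. This follows from the Efron–Stein inequality when $r=1$ and is immediate when $r=n$. Let $\mathcal K$ be the transition operator.

(a) The variance bound gives $\mathbb E|W|^2-\mathbb E|\mathcal KW|^2\le8/(nr)$. By reversibility, the absolute spectral gap is at most $8/(nr)$. The mixing time in steps is at least $(\mathrm{gap}^{-1}-1)\log2$ (Levin and Peres 2017, Theorem 12.5).

(b) The function $\mathcal K^jW$ has Lipschitz constant at most $(1-\beta/r)^j\sqrt8/n$. Summing conditional variances gives
$$1\le\mathbb E|W|^2\le\frac8{nr}\sum_{j\ge0}(1-\beta/r)^{2j}\le\frac8{n\beta}.$$
**Q.E.D.**

For example, join two copies of a cubic expander by one edge between corresponding nodes. Any rule that ignores node identities has the required symmetry. On this graph:

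- Every such reversible process that $\frac1{12}$-separates the halves needs $\Omega(n)$ sweeps to mix. ChaosColor separates them and mixes in $O(\log n)$ sweeps.
- The contraction that proves rapid mixing for StochColor also prevents its steady state from separating the halves, for any fixed $\beta$ and large $n$.
- The order $\log n$ is optimal for such parallel local rules. After $c\log n$ sweeps from a constant coloring, with $c$ small, all but a vanishing fraction of pairs of labels are independent, so $\mathbb E|W|^2=o(1)$. In the steady state, $\mathbb E|W|^2\ge1$ and $|W|^2\le2$ give $\pi(|W|^2\ge1/2)\ge1/3$.

## 5. Conclusions and future directions

On well-clustered graphs, a local process with constantly many colors can mix rapidly and still display an unknown, unbounded number of clusters in its steady state. This carries out the program behind StochColor, with agreement of labels in place of the most likely state. Theorem 2 shows that giving up both reversibility and Hamming contraction is necessary.

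Three questions remain open. The factor $\log(2k)$ enters only through Lemma 3 and may be removable. The proof uses parallel sweeps and does not cover random single-node updates. Finally, nothing is proved here for graphs without a clustering, and it would be valuable to find a process that mixes rapidly on every graph while separating clusters whenever they exist.
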